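\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ez}{\mathbf{e}_3}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ly}{\mathcal{L}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}

\title{Minimal Observer Design for Landmark-Inertial SLAM with IMU Biases,
under a Sharp Excitation Condition that Admits Single-Axis Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmark-inertial SLAM (LI-SLAM) recovers a robot's motion and a map from an inertial measurement unit (IMU) and body-frame landmark positions.
This paper gives a constant-gain observer for LI-SLAM with unknown constant gyroscope and accelerometer biases and a changing set of visible landmarks.
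The observer has no auxiliary states.
We assume bounded motion, at least one landmark in view at all times, and recurring non-degenerate landmark tracks.
Under an excitation condition, and with one gain sufficiently small, algebraic outputs of the observer recover body-frame velocity, gravity and both biases exponentially from every initial state.
If all landmarks are revisited regularly, the full observable error is almost-globally asymptotically and locally exponentially stable.
The excitation condition uses a known bound $r$ on the accelerometer bias, and admits persistent pure yaw rotation whenever $r$ is less than the gravitational acceleration.
For biases strictly inside the bound, we show that the condition is necessary for our robust exponential error estimate, for any estimator that follows the true trajectory when initialised on it.
\end{abstract}

\section{Introduction}

A robot carrying an IMU and a 3D camera can determine its pose and a map of point landmarks only up to a translation and a rotation about the vertical.
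Estimating the remaining quantities is the landmark-inertial SLAM problem.
Nonlinear observers are attractive for this task because they can be cheap to run and can be proved to converge from poor initial estimates.

Boughellaba, Berkane and Tayebi \cite{boughellaba} obtained an almost-globally stable LI-SLAM observer by adding a gravity vector to the state.
Saha, van Goor, Franchi and Banavar \cite[Theorem 1]{saha} achieved almost-global asymptotic and local exponential stability with a \emph{minimal} observer, one whose state space is that of the system.
Their theorem is our starting point.
Both results assume an unbiased IMU and permanently visible landmarks.
The GNSS-aided sequel \cite{sahagnss} keeps these two assumptions.

Biases have been treated in neighbouring problems.
The sensor-based Kalman filter of \cite{lourenco} estimates a gyroscope bias globally.
Shanbhag and Chang \cite{shanbhag} estimate both biases globally, but they measure the pose in a frame where gravity is known, which SLAM does not provide.
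Yi, Jin and Manchester \cite{yi} handle an accelerometer bias with bearing measurements by means of a dynamic extension.
The recent monocular observer of Abi et al.\ \cite{abi} includes both biases, using a Riccati equation, with a local guarantee.

The central difficulty is to separate gravity from the accelerometer bias.
If both are treated as free vectors, as in \cite{batista11}, the problem is linear, but it is unobservable whenever the robot rotates about one fixed axis.
This excludes a vehicle on level ground, and also the trajectory simulated in \cite{saha}.
The known magnitude of gravity reduces the ambiguity to at most two solutions \cite{wu,martinelli}, and is used in batch initialisation \cite{murartal}.
That constraint is not convex, however, so the usual projection arguments do not give a globally convergent observer.

In this paper we extend \cite[Theorem 1]{saha} to a biased IMU and changing visibility.
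The observer is still minimal, has constant gains, and has cost linear in the number of landmarks.
For bounded motion with sufficient landmark tracks (Assumptions \ref{as:bound} and \ref{as:vis}), it converges almost globally under the following condition, stated precisely in \eqref{eq:E}:
\emph{for every axis that the rotation leaves nearly fixed, the second of the two solutions violates the known bound on the accelerometer bias.}
One gain must lie below a threshold that depends on the constants describing the motion.
If the rotation persistently moves every axis, that gain can be zero and no bound on the bias is needed.
We also prove that the condition cannot be weakened, in the sense of Theorem \ref{th:nec}.

The pose and map equations follow the architecture of \cite{saha,vangoor}.
The gyroscope bias law is that of \cite{batista12,martin}, applied to centred landmark positions.
The change of variables in the analysis is the classical one for reduced-order observers \cite{luenberger}, and a cascade from a Euclidean gravity estimate to the sphere also appears in \cite{boughellaba}.
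Our main additions are an accelerometer bias law that needs no auxiliary state, and a correction term that enforces the non-convex constraint without creating false equilibria.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} states the model and the excitation condition.
Section \ref{sec:design} contains the observer and the two theorems.
Section \ref{sec:example} applies them to rotation about a fixed axis.

\section{Preliminaries}\label{sec:prelim}

We write $\SO(3)$ for the rotation group, $\mathbb{S}^2$ for the unit sphere, $\Omega^\times$ for the matrix of $z\mapsto\Omega\times z$, and $s_+=\max(s,0)$.
As a manifold, the extended special Euclidean group $\SE_k(3)$ is $\SO(3)\times(\R^3)^k$.

For $r\in(0,\infty]$, let $\sat_r$ be the nearest-point projection onto the closed ball of radius $r$ about $0$ in $\R^3$, so that $\sat_\infty$ is the identity.
Both $\sat_r$ and $z\mapsto\sat_r z-z$ are $1$-Lipschitz, and
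\begin{equation}\label{eq:proj}
(z_0-z)^\top(\sat_r z-z)\ge(|z|-r)_+^2\qquad\text{whenever } |z_0|\le r .
\end{equation}

\begin{lem}\label{lem:test}
Let $\dot q=A(s)q+h(s)$ on a compact interval $J$, where $\|A(s)\|\le L$ and $h$ is $H$-Lipschitz.
For every $\ell>0$ not exceeding the length of $J$,
\[
\sup_J|h|\le \ell H+C_{\ell,L}\|q\|_{L^2(J)},
\]
where $C_{\ell,L}$ depends only on $\ell$ and $L$.
\end{lem}

\begin{proof}
Given $s\in J$, take a subinterval of length $\ell$ containing $s$.
Let $\varphi\ge0$ be a translate of a fixed smooth function with integral one, supported in this subinterval.
Then $|h(s)-\int\varphi h|\le\ell H$ and $\int\varphi h=-\int(\dot\varphi q+\varphi Aq)$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Problem Description}\label{sec:problem}

\subsection{LI-SLAM Dynamics and Measurements}

The state $X=(R,v,x,p_1,\dots,p_n)\in\SE_{n+2}(3)$ collects the robot's attitude, velocity and position and the landmark positions.
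With angular velocity $\Omega$, proper acceleration $a$ and gravity $g\ez$, where $g>0$ is known,
\begin{equation}\label{eq:sys}
\dot R=R\Omega^\times,\qquad \dot v=Ra+g\ez,\qquad \dot x=v,\qquad \dot p_i=0 .
\end{equation}
The measurements are
\begin{equation}\label{eq:meas}
\Omega_m=\Omega+b,\qquad a_m=a+\beta+\nu,\qquad y_i=R^\top(p_i-x)\quad\text{for } i\in\V(t).
\end{equation}
Here $b,\beta\in\R^3$ are unknown constant biases, $\nu$ is a disturbance, and $\V(t)\subseteq\{1,\dots,n\}$ is the set of visible landmarks.
The signals $\Omega,a,\nu$ are piecewise continuous.
The set $\V(t)$ is right-continuous and changes finitely often in bounded time intervals.
We are given $r\in(0,\infty]$ with $|\beta|\le r$; the value $r=\infty$ means that no bound is known.
In the analysis, $y_i$ denotes $R^\top(p_i-x)$ for invisible landmarks too.

\begin{asm}\label{as:bound}
There is $M$ such that $|\Omega|,|v|,|y_1|,\dots,|y_n|\le M$ for all $t\ge0$.
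\end{asm}

\begin{asm}\label{as:vis}
The set $\V(t)$ is never empty.
There are $T,\tau,\mu>0$ such that, for every $t\ge0$ and $c\in\mathbb{S}^2$, some two landmarks $i,j$ are visible and satisfy $|c\times(y_i-y_j)|\ge\mu$ throughout a closed subinterval of $[t,t+T]$ of length $\tau$.
\end{asm}

For example, the second requirement holds if every window of a fixed length contains a subinterval of a fixed length during which some three non-collinear landmarks stay in view.
Indeed, there are finitely many triangles, and their sides $y_i-y_j$ rotate at bounded speed by Assumption \ref{as:bound}.

\subsection{LI-SLAM Invariance}

Changes of reference frame in $\SE_{\ez}(3)=\{(Q,z)\in\SE(3)\mid Q\ez=\ez\}$ do not affect the measurements.
We therefore work in the base space of \cite{saha}, enlarged by the biases.
Its coordinates are
\[
\pi=(\gamma,u,y_1,\dots,y_n,b,\beta),\qquad \gamma:=gR^\top\ez,\qquad u:=R^\top v,
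\]
and they satisfy
\begin{equation}\label{eq:body}
\dot\gamma=-\Omega\times\gamma,\qquad
\dot u=-\Omega\times u+a+\gamma,\qquad
\dot y_i=-\Omega\times y_i-u .
\end{equation}

\subsection{Excitation Condition}

Once $a$ is expressed through $a_m$, gravity and the bias enter $\dot u$ only through $\gamma-\beta$.
Suppose that $R^\top c$ is constant for some $c\in\mathbb{S}^2$.
Subtracting $sR^\top c$ from both $\gamma$ and $\beta$ then leaves the measurements unchanged.
The constraint $|\gamma|=g$ allows only $s=0$ and $s=2g\ez^\top c$.
This motivates the \emph{mirror bias} and the \emph{oscillation} of an axis,
\[
\beta_c(t):=\beta-2g(\ez^\top c)R(t)^\top c,\qquad
\osc_T(t,c):=\max_{t\le s\le t+T}|R(s)^\top c-R(t)^\top c| .
\]
Our excitation condition is that there exist $T,\mu>0$ with
\begin{equation}\label{eq:E}
\osc_T(t,c)+\big(|\beta_c(t)|-r\big)_+\ge\mu
\qquad\text{for all } t\ge0,\ c\in\mathbb{S}^2. \tag{E$_r$}
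\end{equation}
By increasing $T$ and decreasing $\mu$, we may use the same constants as in Assumption \ref{as:vis}.
For $r=\infty$ the second term vanishes.
Thus (E$_\infty$) says that the rotation persistently moves every axis, and it implies \eqref{eq:E} for every $r$.

\section{Observer Design}\label{sec:design}

\subsection{Observer Architecture}

The observer state is $(\hat R,\hat v,\hat x,\hat p_i,\hat b,\hat\beta)\in\SE_{n+2}(3)\times\R^6$, which is the state space of the biased system.
Put $\hat\gamma=g\hat R^\top\ez$, $\hat u=\hat R^\top\hat v$ and $\hat y_i=\hat R^\top(\hat p_i-\hat x)$.
These quantities and the bias estimates form $\hat\pi$, and the \emph{base space error} is $\bar e:=\pi-\hat\pi$.
Split the innovations into their visible mean and a remainder,
\[
\xi:=\frac1{|\V|}\sum_{i\in\V}(y_i-\hat y_i),\qquad \delta_i:=y_i-\hat y_i-\xi .
\]
For positive gains $k_R,k_v,k_x,k_p,k_b,k_a$, define the \emph{corrected estimates}
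\begin{equation}\label{eq:star}
u^*:=\hat u-k_x\xi,\qquad \gamma^*:=\hat\gamma-k_v\xi,\qquad \beta^*:=\hat\beta+k_a\xi .
\end{equation}
They are algebraic functions of the observer state and the current measurements.
Let $\chi_i=1$ for $i\in\V$ and $\chi_i=0$ otherwise, and set
\[
\hat\Omega=\Omega_m-\hat b,\quad
\Omega_\Delta=k_R\,\ez\times\hat R\xi,\quad
x_Z=\frac{g}{k_v}\ez,\quad v_Z=k_xx_Z,\quad
w=-\hat R^\top(\Omega_\Delta\times x_Z).
\]
With a further gain $\varepsilon\ge0$ and the function $f$ given in \eqref{eq:f} below, the observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R\hat\Omega^\times+\Omega_\Delta^\times\hat R,\\
\dot{\hat v}&=\hat R(a_m-\hat\beta)+g\ez-(k_v+k_a)\hat R\xi+\Omega_\Delta^\times(\hat v-v_Z),\\
\dot{\hat x}&=\hat v-k_x\hat R\xi+\Omega_\Delta^\times(\hat x-x_Z),\\
\dot{\hat p}_i&=\chi_ik_p\hat R\delta_i+\Omega_\Delta^\times\hat p_i,\\
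\dot{\hat b}&=k_b\textstyle\sum_{i\in\V}y_i\times\delta_i,\\
\dot{\hat\beta}&=k_a(\hat\Omega\times\xi-w)+\varepsilon f(\gamma^*,\beta^*).
\end{aligned}
\end{equation}

When the visible set changes from $\V^-$ to $\V^+$, let $\delta_i^\circ$ be the left limit $\delta_i^-$ for $i\in\V^-\cap\V^+$, and zero for $i\in\V^+\setminus\V^-$.
Only the estimates of landmarks in $\V^+$ are reset:
\begin{equation}\label{eq:reset}
\hat p_i^+=\hat x+\hat R\Big(y_i-\xi^--\delta_i^\circ+\frac1{|\V^+|}\sum_{j\in\V^+}\delta_j^\circ\Big),\qquad i\in\V^+ .
\end{equation}
This rule has three immediate properties.
\begin{itemize}
\item[(R1)] The mean $\xi$, the corrected estimates, and $\delta_i$ for $i\notin\V^+$ do not jump.
\item[(R2)] The difference $\delta_i-\delta_j$ does not jump if $i,j\in\V^-\cap\V^+$.
\item[(R3)] The sum $\sum_{i\in\V}|\delta_i|^2$ does not increase, since the new $\delta_i$ are the $\delta_i^\circ$ with their mean removed.
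\end{itemize}

We now derive the error dynamics.
Let $\bar y$ be the mean of the visible $y_i$, and define
\[
\tilde b:=b-\hat b,\qquad
\zeta=(\tilde u,\tilde\gamma,\tilde\beta):=(u-u^*,\ \gamma-\gamma^*,\ \beta-\beta^*),\qquad
\psi:=\tilde u-\tilde b\times\bar y .
\]
In the body frame, \eqref{eq:obs} gives
\begin{align*}
\dot{\hat\gamma}&=-\hat\Omega\times\hat\gamma+k_vw,\\
\dot{\hat u}&=-\hat\Omega\times\hat u+a_m+\gamma^*-\beta^*+k_xw,\\
\dot{\hat y}_i&=-\hat\Omega\times\hat y_i-u^*-w+\chi_ik_p\delta_i .
\end{align*}
Use \eqref{eq:body}, $\hat\Omega=\Omega+\tilde b$ and $\sum_{i\in\V}\delta_i=0$.
Between resets we obtain $\dot\xi=-\hat\Omega\times\xi-\psi+w$ and
\begin{equation}\label{eq:gyro}
\dot\delta_i=-\hat\Omega\times\delta_i-\chi_ik_p\delta_i+\tilde b\times(y_i-\bar y),\qquad
\dot{\tilde b}=-k_b\sum_{i\in\V}(y_i-\bar y)\times\delta_i .
\end{equation}
When \eqref{eq:star} is differentiated, every term containing $w$ cancels:
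\[
\dot u^*=-\hat\Omega\times u^*+a_m+\gamma^*-\beta^*+k_x\psi,\quad
\dot\gamma^*=-\hat\Omega\times\gamma^*+k_v\psi,\quad
\dot\beta^*=-k_a\psi+\varepsilon f(\gamma^*,\beta^*).
\]
By (R1), $\zeta$ is continuous, and it satisfies
\begin{equation}\label{eq:zeta}
\dot\zeta=F(t,\zeta)+d,\quad
F=\begin{pmatrix}
-\Omega\times\tilde u-k_x\tilde u+\tilde\gamma-\tilde\beta\\
-\Omega\times\tilde\gamma-k_v\tilde u\\
k_a\tilde u-\varepsilon f(\gamma-\tilde\gamma,\beta-\tilde\beta)
\end{pmatrix},\quad
d=\begin{pmatrix}
\tilde b\times(u-\tilde u+k_x\bar y)-\nu\\
\tilde b\times(\gamma-\tilde\gamma+k_v\bar y)\\
-k_a\tilde b\times\bar y
\end{pmatrix}.
\end{equation}
Finally, let $\eta:=R\hat R^\top\ez=R\hat\gamma/g$ and $k_\eta:=gk_R/k_v$.
Since $k_vw=k_\eta(I_3-\hat\gamma\hat\gamma^\top/g^2)\gamma^*$,
\begin{equation}\label{eq:eta}
\dot\eta=-(R\tilde b)\times\eta+(I_3-\eta\eta^\top)h_\eta,\qquad
h_\eta:=k_\eta(\ez-R\tilde\gamma/g).
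\end{equation}
Equations \eqref{eq:gyro}, \eqref{eq:zeta} and \eqref{eq:eta} form a cascade.
In particular, $\eta$ does not appear in the first two.

\subsection{Correction Term and Stability}

It remains to choose $f$.
We take
\begin{equation}\label{eq:f}
f(\gamma^*,\beta^*):=(g-|\gamma^*|)_+\sat_1\!\Big(\frac{\gamma^*-\beta^*}{g}\Big)
+(\sat_g\gamma^*-\gamma^*)+(\sat_r\beta^*-\beta^*).
\end{equation}
This function vanishes at the true pair $(\gamma,\beta)$.
It is globally Lipschitz, with constant $3$ in its first argument and $2$ in its second.

The last two terms enforce the convex constraints $|\gamma^*|\le g$ and $|\beta^*|\le r$.
Under single-axis rotation, these constraints still leave a segment of false solutions inside the gravity ball.
The first term removes the segment.
Its direction $\gamma^*-\beta^*$ is the same at all these solutions, and the next lemma shows that it pushes them towards the true one whenever the mirror bias violates the bound.

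\begin{lem}\label{lem:line}
Let $r<\infty$, $|\gamma|=g$, $|\beta|\le r$ and $c\in\mathbb{S}^2$.
Suppose that $|\beta-2(\gamma^\top c)c|\ge r+m$ for some $m>0$.
Then, for all $s\in\R$,
\[
s\,c^\top f(\gamma-sc,\beta-sc)\ge\kappa s^2,\qquad
\kappa:=\min\Big\{\frac{m^2}{36g^2},\ \frac{m^3}{16g^2(g+r)}\Big\}.
\]
\end{lem}

\begin{proof}
Changing the signs of $c$ and $s$ if necessary, assume $s_0:=2\gamma^\top c\ge0$.
Then $m\le s_0\le2g$ and $|\gamma-sc|^2-g^2=s(s-s_0)$.
Moreover,
\[
2s_0\,c^\top(\gamma-\beta)=|\beta-s_0c|^2-|\beta|^2\ge m^2,
\qquad\text{so}\qquad
c^\top\sat_1\!\Big(\frac{\gamma-\beta}{g}\Big)\ge\kappa_0:=\frac{m^2}{4g(g+r)} .
\]
The first term of $f$ vanishes unless $0<s<s_0$.
Together with \eqref{eq:proj}, this gives
\[
s\,c^\top f(\gamma-sc,\beta-sc)\ge
\kappa_0s\,(g-|\gamma-sc|)_++(|\gamma-sc|-g)_+^2+(|\beta-sc|-r)_+^2,
\]
and all three summands are nonnegative.

If $0\le s\le s_0-m/2$, the first summand is at least $\kappa_0s^2(s_0-s)/(2g)\ge\kappa_0ms^2/(4g)$.
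If $|s-s_0|\le m/2$, then $|s|\le3g$ and the third is at least $m^2/4\ge m^2s^2/(36g^2)$.
Otherwise $s<0$ or $s>s_0+m/2$.
Then $|s-s_0|\ge m/2$ and $g<|\gamma-sc|\le g+|s-s_0|$, whence
\[
|\gamma-sc|-g\ge\frac{|s|\,|s-s_0|}{2g+|s-s_0|}\ge\frac{m|s|}{6g}.
\]
In this case the second summand gives the bound.
\end{proof}

\begin{thm}\label{th:main}
Let the system \eqref{eq:sys}, \eqref{eq:meas} satisfy Assumptions \ref{as:bound} and \ref{as:vis} and condition \eqref{eq:E}.
Choose any gains $k_R,k_v,k_x,k_p,k_b,k_a>0$.
There is $\varepsilon^*>0$, depending only on these gains and on $g,r,M,T,\mu$, such that the following holds for every $\varepsilon\in(0,\varepsilon^*]$.
Under {\rm(E$_\infty$)} it also holds for $\varepsilon=0$.

Every solution of the observer \eqref{eq:obs}, \eqref{eq:reset}, \eqref{eq:f}, started at any time $t_0\ge0$, exists for all $t\ge t_0$.
There are a rate $\lambda>0$ and constants $C_\rho$, $\rho>0$, all independent of $t_0$, such that:
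\begin{enumerate}
\item If $|\bar e(t_0)|\le\rho$, then
\[
|\tilde b(t)|+\max_{i\in\V(t)}|\delta_i(t)|\le C_\rho e^{-\lambda(t-t_0)}|\bar e(t_0)| .
\]
\item If $|\bar e(t_0)|\le\rho$, then the error of the corrected estimates satisfies
\begin{equation}\label{eq:iss}
|\zeta(t)|\le C_\rho e^{-\lambda(t-t_0)}|\bar e(t_0)|+C_\rho\sup_{[t_0,t]}|\nu| .
\end{equation}
\item Let $\nu=0$.
For all initial observer states outside a closed set of measure zero, the errors $\gamma-\hat\gamma$, $u-\hat u$, $b-\hat b$, $\beta-\hat\beta$ and $\max_{i\in\V}|y_i-\hat y_i|$ tend to zero exponentially.
If, in addition, every landmark is visible at some time in each interval of length $T$, then $\bar e=0$ is almost-globally asymptotically stable and, uniformly in $t_0$, locally exponentially stable.
\item Let $\nu=0$, and take an initial state outside the exceptional set of item 3.
Then the pose error $(R_E,x_E):=(R\hat R^\top,\ x-R\hat R^\top\hat x)$ converges exponentially to a constant $(R_\infty,x_\infty)\in\SE_{\ez}(3)$.
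Moreover, $v-R_E\hat v\to0$, and $p_i-R_E\hat p_i\to x_\infty$ for every landmark that is visible at arbitrarily late times.
\end{enumerate}
\end{thm}

Items 1 and 2 have no exceptional set.
In particular, when $\nu=0$ the output $\gamma^*$ recovers roll and pitch from every initial state.

\begin{proof}
Throughout, $C$ denotes constants that are independent of time and of the initial state.
Dependence on $\rho$ or $\ell$ is shown by a subscript.

\underline{Proof of item 1}):
Let $\Ly_b:=\sum_{i\in\V}|\delta_i|^2+|\tilde b|^2/k_b$.
By \eqref{eq:gyro}, $\dot\Ly_b=-2k_p\sum_{i\in\V}|\delta_i|^2$ between resets.
By (R3), $\Ly_b$ does not increase at resets.

This already gives global existence.
The bias error and the visible $\delta_i$ are bounded, so the equations for the other $\delta_i$ and for $\zeta$ have linear growth.
Hence $\xi=(\hat\gamma-\gamma^*)/k_v$ and $\hat\pi$ are bounded on bounded intervals.
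The equation for $\hat x$ then has linear growth too.

Fix $t\ge t_0$ and put $D:=\Ly_b(t)-\Ly_b(t+T)$.
Then $2k_p\int_t^{t+T}\sum_{i\in\V}|\delta_i|^2\le D$, and so
\begin{equation}\label{eq:bvar}
|\tilde b(s)-\tilde b(t)|\le C\sqrt D\qquad(t\le s\le t+T).
\end{equation}
At some $s$ in this interval, $\sum_{i\in\V}|\delta_i(s)|^2\le D/(2k_pT)$.
Since $\Ly_b(t)\le D+\Ly_b(s)$,
\begin{equation}\label{eq:Lb}
\sqrt{\Ly_b(t)}\le C|\tilde b(t)|+C\sqrt D .
\end{equation}

If $\tilde b(t)\neq0$, apply Assumption \ref{as:vis} with $c=\tilde b(t)/|\tilde b(t)|$ to obtain landmarks $i,j$ and an interval $J$.
By (R2), $q=\delta_i-\delta_j$ is continuous on $J$, and
\[
\dot q=-(\hat\Omega^\times+k_pI_3)q+h,\qquad h=\tilde b\times(y_i-y_j).
\]
The function $h$ is $C\sqrt{\Ly_b(t)}$-Lipschitz, and $|h|\ge\mu|\tilde b(t)|-C\sqrt D$ by \eqref{eq:bvar}.
Also $\|q\|_{L^2(J)}\le C\sqrt D$.
Lemma \ref{lem:test} and \eqref{eq:Lb} now give
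\[
\sqrt{\Ly_b(t)}\le C\ell\sqrt{\Ly_b(t)}+K\sqrt D .
\]
Here $K$ depends on $\ell$ and, through $|\hat\Omega|\le M+|\tilde b|$, on an upper bound for $\Ly_b(t)$.
When $\tilde b(t)=0$, the same inequality follows from \eqref{eq:Lb} alone.

Fix $\ell\le\tau$ with $C\ell\le1/2$, and take $K\ge1$.
Then $\Ly_b(t+T)\le(1-1/(4K^2))\Ly_b(t)$.
Thus $\Ly_b\le1$ after a time that depends only on $\rho$, and from then on the contraction factor is independent of $\rho$.
This proves item 1 with some rate $\lambda_1>0$.

\underline{Proof of item 2}):
We first show that the unperturbed system $\dot\zeta=F(t,\zeta)$ contracts
\[
\Ly_a:=|\tilde u|^2+|\tilde\gamma|^2/k_v+|\tilde\beta|^2/k_a
\]
over every window $I=[t,t+T]$.
Let $\varepsilon\le1$, $N:=\sqrt{\Ly_a(t)}>0$ and $U:=\|\tilde u\|_{L^2(I)}$.
The field $F$ is globally Lipschitz in $\zeta$, uniformly in $t$ and $\varepsilon$, and $F(t,0)=0$.
Therefore $|\zeta|,|\dot\zeta|\le CN$ on $I$.
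The cross terms in $\dot\Ly_a$ cancel, leaving
\begin{equation}\label{eq:energy}
\Ly_a(t+T)-\Ly_a(t)=-2k_xU^2-\frac{2\varepsilon}{k_a}\int_I\tilde\beta^\top f(\gamma-\tilde\gamma,\beta-\tilde\beta)\,ds .
\end{equation}

\emph{Claim.}
There are $\sigma_1,\kappa_1>0$ such that, if $U\le\sigma_1N$ and $\varepsilon\le\sigma_1$, the integrand in \eqref{eq:energy} is at least $\kappa_1N^2$ on $I$.
Under (E$_\infty$), $\sigma_1$ can be chosen so that these two inequalities never hold together.

To prove the claim, put $z:=\tilde\beta(t)$.
Lemma \ref{lem:test}, applied with $q=\tilde u$, and the Lipschitz bound on $\tilde u$ give, for $\ell\le T$,
\[
\sup_I|\tilde\gamma-\tilde\beta|\le C\ell N+C_\ell U,\qquad
|\tilde u(t)|\le C\ell N+\ell^{-1/2}U .
\]
The equation for $\tilde\beta$ and the identity $\frac{d}{ds}(R\tilde\gamma)=-k_vR\tilde u$ give, for $s\in I$,
\[
|\tilde\beta(s)-z|\le C(U+\varepsilon N),\qquad
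|R(s)\tilde\gamma(s)-R(t)\tilde\gamma(t)|\le CU .
\]
Given $\sigma>0$, choose first $\ell$ and then $\sigma_1$ so that all four left-hand sides are at most $\sigma N$.
Then $|\tilde\gamma(s)-z|\le2\sigma N$ on $I$, and
\[
N^2\le\sigma^2N^2+(|z|+\sigma N)^2/k_v+|z|^2/k_a .
\]
For all small $\sigma$ this implies $|z|\ge\kappa_2N$, where $\kappa_2>0$ depends only on the gains.

Let $c_B:=z/|z|$ and $c:=R(t)c_B$.
For $s\in I$,
\[
|R(s)z-R(t)z|\le|z-\tilde\gamma(s)|+|R(s)\tilde\gamma(s)-R(t)\tilde\gamma(t)|+|\tilde\gamma(t)-z|\le4\sigma N .
\]
Since $|R(s)^\top c-R(t)^\top c|=|R(s)c_B-R(t)c_B|$, it follows that
\[
\osc_T(t,c)\le4\sigma/\kappa_2,\qquad
|(\gamma(s)-\gamma(t))^\top c_B|\le4g\sigma/\kappa_2 .
\]
Require $4(1+2g)\sigma/\kappa_2\le\mu/2$.
If (E$_\infty$) holds with the constants $T,\mu$, we have a contradiction.
Otherwise $r<\infty$.
As $\beta_c(t)=\beta-2(\gamma(t)^\top c_B)c_B$, condition \eqref{eq:E} yields
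\[
|\beta-2(\gamma(s)^\top c_B)c_B|\ge r+\mu/2\qquad(s\in I).
\]
Lemma \ref{lem:line} with $m=\mu/2$ gives $z^\top f(\gamma(s)-z,\beta-z)\ge\kappa\kappa_2^2N^2$.
Because $f$ is Lipschitz and vanishes at $(\gamma(s),\beta)$, the integrand in \eqref{eq:energy} differs from the left-hand side by at most $C\sigma N^2$.
Taking $\sigma$ small enough proves the claim with $\kappa_1=\kappa\kappa_2^2/2$.

If instead $U>\sigma_1N$, the right-hand side of \eqref{eq:energy} is at most $-(2k_x\sigma_1^2-C\varepsilon)N^2$.
Choose $\varepsilon^*\le\min(1,\sigma_1)$ with $C\varepsilon^*\le k_x\sigma_1^2$.
In both cases, for each $\varepsilon$ allowed in the theorem, there is $\lambda_2>0$ such that
\[
\Ly_a(t+T)\le e^{-2\lambda_2T}\Ly_a(t)
\]
for all $t$ and all unperturbed solutions.

Now return to \eqref{eq:zeta}, and fix $0<\lambda<\min(\lambda_1,\lambda_2)$.
On each window, compare $\zeta$ with the unperturbed solution that has the same value at the start of the window.
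By Gr\"onwall's inequality, they differ by at most $C\int|d|$.
Iterating over consecutive windows in the norm $\sqrt{\Ly_a}$ gives
\[
|\zeta(t)|\le Ce^{-\lambda(t-t_0)}|\zeta(t_0)|+C\int_{t_0}^te^{-\lambda(t-s)}|d(s)|\,ds .
\]
We have $|d|\le C|\tilde b|(1+|\zeta|)+|\nu|$ and $|\zeta(t_0)|\le C|\bar e(t_0)|$.
By item 1, the function $\phi(t):=e^{\lambda(t-t_0)}|\zeta(t)|$ therefore satisfies
\[
\phi(t)\le C_\rho|\bar e(t_0)|+Ce^{\lambda(t-t_0)}\sup_{[t_0,t]}|\nu|+C\int_{t_0}^t|\tilde b|\,\phi\,ds .
\]
The first two terms are nondecreasing in $t$, and $\int_{t_0}^\infty|\tilde b|\le C_\rho$.
A second application of Gr\"onwall's inequality proves \eqref{eq:iss}.

\underline{Proof of item 3}):
Let $\theta\in[0,\pi]$ be the angle between $\eta$ and $\ez$, and put $\alpha:=|\tilde b|+k_\eta|\tilde\gamma|/g$.
By \eqref{eq:eta}, the upper right derivative of $\theta$ obeys
\[
D^+\theta\le-k_\eta\sin\theta+\alpha .
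\]
By items 1 and 2, $\alpha$ decays exponentially.
Hence $\alpha\le k_\eta/4$ after a time $t_1$ that depends only on $t_0$ and $\rho$.
After $t_1$ the cap $\{\theta\le2\pi/3\}$ is forward invariant, and within it
\begin{equation}\label{eq:cap}
D^+\theta\le-k_\eta\theta/3+\alpha .
\end{equation}
Thus either $\eta\to\ez$ exponentially, or $\ez^\top\eta<-1/2$ for all $t\ge t_1$.
Call the second alternative exceptional.

Two solutions $\eta_1,\eta_2$ of \eqref{eq:eta} with the same signals $\tilde b,\tilde\gamma$ satisfy
\[
\frac{d}{dt}|\eta_1-\eta_2|^2=-h_\eta^\top(\eta_1+\eta_2)\,|\eta_1-\eta_2|^2 .
\]
If both are exceptional, then $-h_\eta^\top(\eta_1+\eta_2)\ge k_\eta-2\alpha\ge k_\eta/2$ for $t\ge t_1$.
The sphere is bounded, so the two solutions coincide.
For given $\tilde b$ and $\tilde\gamma$, at most one value of $\eta(t_0)$ is therefore exceptional.

At time $t_0$, the variables $(\hat R,\hat x,\zeta,\tilde b,\delta_1,\dots,\delta_n)$, subject to $\sum_{i\in\V}\delta_i=0$, are smooth global coordinates for the observer state.
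Indeed, they determine $\xi=(\hat\gamma-\gamma^*)/k_v$, and then $\hat v$, $\hat p_i$ and $\hat\beta$.
In these coordinates, the signals $\tilde b$ and $\tilde\gamma$ do not depend on $\hat R(t_0)$.
With the other coordinates fixed, the exceptional values of $\hat R(t_0)$ thus lie in a single circle in $\SO(3)$.
The non-exceptional states are those for which $\theta<2\pi/3$ at some time after $t_1$, and they form an open set by continuous dependence.
So the exceptional set is closed, and it has measure zero by Fubini's theorem.

We have $|\gamma-\hat\gamma|=g|\ez-\eta|$ and $k_v|\xi|\le|\gamma-\hat\gamma|+|\tilde\gamma|$.
Outside the exceptional set, $\xi$ therefore tends to zero exponentially.
The first assertion of item 3 follows from \eqref{eq:star} and $y_i-\hat y_i=\delta_i+\xi$.

While landmark $i$ is invisible, $\delta_i$ does not jump and $D^+|\delta_i|\le2M|\tilde b|$.
Let $s_i(t)$ be the supremum of the times in $[t_0,t]$ at which it is visible, or $t_0$ if there are none.
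Item 1 gives
\begin{equation}\label{eq:hidden}
|\delta_i(t)|\le C_\rho e^{-\lambda(s_i(t)-t_0)}|\bar e(t_0)| .
\end{equation}
Under the additional hypothesis, $s_i(t)\ge t-T$, so $\bar e\to0$ outside the exceptional set.
If $|\bar e(t_0)|$ is below a fixed small constant, we may take $t_1=t_0$, and $\eta(t_0)$ lies in the cap.
Then \eqref{eq:cap}, \eqref{eq:hidden} and items 1 and 2 give $|\bar e(t)|\le Ce^{-\lambda'(t-t_0)}|\bar e(t_0)|$ for any fixed positive $\lambda'<\min(\lambda,k_\eta/3)$.

\underline{Proof of item 4}):
Differentiation gives
\[
\dot R_E=-(R\tilde b)^\times R_E-R_E\Omega_\Delta^\times,\qquad
\dot x_E=(R\tilde b)\times(x-x_E)+R\tilde u+R_E(\Omega_\Delta\times x_Z).
\]
The signals $\tilde b$, $\tilde u$ and $\Omega_\Delta$ decay exponentially, and $x$ is bounded by Assumption \ref{as:bound}.
The term $(R\tilde b)\times x_E$ does not change $|x_E|$, so $x_E$ is bounded.
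Both derivatives therefore decay exponentially, and $(R_E,x_E)$ converges exponentially.
The limit belongs to $\SE_{\ez}(3)$ because $R_E\ez=\eta\to\ez$.
The remaining statements follow from $v-R_E\hat v=R(u-\hat u)$, from $p_i-R_E\hat p_i=x_E+R(\delta_i+\xi)$, and from \eqref{eq:hidden}.
\end{proof}

The design contains that of \cite{saha}.
Suppose that the biases are known, $\nu=0$, and all landmarks are visible.
Set $\hat b=b$, $\hat\beta=\beta$ and $k_b=k_a=\varepsilon=0$.
Then \eqref{eq:obs} has the same base space dynamics as the observer of \cite{saha}, whose gain combinations $(k_p+nk_x,\,nk_v,\,nk_R)$ become our $(k_x,k_v,k_R)$.
In this case each $|\delta_i|$ decays at rate $k_p$, and $(R\tilde u,R\tilde\gamma)$ obeys a time-invariant linear system with characteristic polynomial $(s^2+k_xs+k_v)^3$.
The proofs of items 3 and 4 then apply without any boundedness or excitation assumption.

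\subsection{Necessity of the Excitation Condition}

Consider any causal estimator, with an arbitrary internal state, that is started at a time $t_0$ from a guess $\hat\pi_0$ of $\pi(t_0)$ and returns an estimate $\gamma^\sharp(t)$ of $\gamma(t)$.
Call it \emph{exact} if $\gamma^\sharp\equiv\gamma$ whenever the guess is correct, $|\beta|\le r$ and $\nu=0$.
Our observer with output $\gamma^*$ is exact, because zero error solves \eqref{eq:gyro} and \eqref{eq:zeta} for every motion.

\begin{thm}\label{th:nec}
Fix a trajectory of \eqref{eq:sys} and biases with $|\beta|<r$.
Suppose that, along this trajectory, some exact estimator satisfies
\[
|\gamma(t)-\gamma^\sharp(t)|\le Ce^{-\lambda(t-t_0)}|\pi(t_0)-\hat\pi_0|+C\sup_{[t_0,t]}|\nu|
\]
with fixed $C,\lambda>0$, for all $t\ge t_0\ge0$, all bounded $\nu$, and all guesses with $|\pi(t_0)-\hat\pi_0|\le4g$.
Then \eqref{eq:E} holds.
\end{thm}

\begin{proof}
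Suppose that \eqref{eq:E} fails.
For every integer $k\ge1$ there are $t_k\ge0$ and $c_k\in\mathbb{S}^2$ with
\[
\osc_k(t_k,c_k)+(|\beta_{c_k}(t_k)|-r)_+<1/k .
\]
The left-hand side is continuous and even in $c_k$, so we may assume $s_k:=2g\ez^\top c_k>0$.
The vector $g\ez-s_kc_k$ has length $g$, so it equals $gQ^\top\ez$ for some $Q\in\SO(3)$.

Consider the second trajectory $(QR,Qv,Qx,Qp_i)$, with the same visible sets and with biases $b$ and $\beta':=\sat_r\beta_{c_k}(t_k)$.
It has the same $\Omega$, $u$ and $y_i$ as the first.
Its body-frame gravity is $\gamma'=\gamma-s_kR^\top c_k$, so by \eqref{eq:body} its proper acceleration is $a+s_kR^\top c_k$.
Its undisturbed measurements therefore equal those of the first trajectory with the disturbance
\[
\nu(t)=s_k\big(R(t)^\top c_k-R(t_k)^\top c_k\big)+\big(\beta'-\beta_{c_k}(t_k)\big).
\]
On $[t_k,t_k+k]$ the first term has norm at most $s_k/k$.
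The second has norm less than $1/k$, and it vanishes if $s_k\le r-|\beta|$.
Hence $|\nu|\le C's_k/k$ on this interval, where $C'=1+1/(r-|\beta|)$.

Start the estimator at $t_k$ from the base state of the second trajectory.
Since $|\beta-\beta'|\le s_k$, its initial error relative to the first trajectory is at most $2s_k\le4g$.
By exactness it returns $\gamma'$, which stays at distance $s_k$ from $\gamma$.
At time $t_k+k$ the assumed bound gives
\[
s_k\le2Ce^{-\lambda k}s_k+CC's_k/k ,
\]
which is false for large $k$.
\end{proof}

Under Assumptions \ref{as:bound} and \ref{as:vis} and with $|\beta|<r$, Theorems \ref{th:main} and \ref{th:nec} thus give an equivalence.
Some exact estimator satisfies the bound in Theorem \ref{th:nec} if and only if \eqref{eq:E} holds, and in that case a minimal constant-gain observer does.

\section{Example: Rotation about a Fixed Axis}\label{sec:example}

Let $R(t)=\exp(\varphi(t)c_0^\times)R_0$ with $c_0\in\mathbb{S}^2$.
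Assume that the robot turns persistently: there are $T>0$ and $\varphi_0\in(0,\pi]$ such that each interval $[t,t+T]$ contains a time $s$ with $|\varphi(s)-\varphi(t)|=\varphi_0$.
Then
\[
\osc_T(t,c)\ge2\sin(\varphi_0/2)\,|c_0\times c|,
\]
while the oscillation of $\pm c_0$ is zero on every window.
The mirror bias is $4g$-Lipschitz in $c$, and at $c=\pm c_0$ it does not depend on time.
It follows that \eqref{eq:E} holds if and only if
\[
|\beta-2g(\ez^\top c_0)R_0^\top c_0|>r .
\]
This is true for every $|\beta|\le r$ exactly when
\[
r<g\,|\ez^\top c_0| .
\]
For $r=0.5\ \mathrm{m/s^2}$ and $g=9.81\ \mathrm{m/s^2}$, any axis at least $3^\circ$ away from the horizontal plane qualifies.

The circular trajectory of \cite[Section 5]{saha} has $\Omega=c_0=\ez$, $R_0=I_3$, and five permanently visible landmarks that are not collinear.
Theorem \ref{th:main} applies to it with any gyroscope bias and any $r<g$.
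The term $\varepsilon f$ is essential here.
With $\varepsilon=0$, every error $\zeta=(0,s\ez,s\ez)$ is a constant solution of $\dot\zeta=F(t,\zeta)$.

\section{Conclusion}

A minimal constant-gain LI-SLAM observer can estimate both IMU biases and accommodate changing visibility while retaining almost-global convergence.
For bounded motion with sufficient landmark tracks, and an accelerometer bias strictly inside its known bound, condition \eqref{eq:E} characterises when robust exponential estimation by an exact estimator is possible.
The condition includes persistent rotation about one sufficiently inclined axis, for which the linear gravity and bias model is unobservable.

Some restrictions remain.
The threshold $\varepsilon^*$ depends on the motion constants and has not been computed explicitly.
At least one landmark must always be visible, and a returning landmark is re-initialised, so the observer does not close loops.
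Robustness was proved only for accelerometer disturbances, and no numerical experiments are reported.

\end{document}
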